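\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\sol}{\textup{\texttt{VISER}}\xspace}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Learning \sol: Near-Optimal Regret Against Secure Victims\\ in Unknown Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a victim knows only its own payoffs and an exploiter knows both players' payoffs, the \sol concept has the victim play a maximin policy and the exploiter optimize against the set of all such policies. We ask whether the exploiter's value can be learned in an unknown tabular Markov game. The victim may use history-dependent policies, change them adaptively, and never reveal them. Suppose the game has $d$ state-action-action triples, total rewards lie in $[0,1]$, the victim's policies are $\epsilon$-maximin, and the exploiter observes both players' actions and rewards. For $0<\epsilon\le 1/4$ and $d$ at least a constant times $\log K$, we show that the minimax regret over $K$ episodes is $\min\{K,\ d^{1/3}(K/\epsilon)^{2/3}\}$ up to one logarithmic factor. A polynomial-time algorithm attains this rate by secretly auditing the victim's security. It also works against an optimistic victim that is itself learning the game. Observing the victim's rewards is essential: without them, the number of episodes needed is exponential in the horizon. Observing its actions is not: without them, polynomially many episodes still suffice.
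\end{abstract}

\section{Introduction}

An attacker rarely starts with a model of its target. It trains by playing against the target~\cite{gleave}, which may still be learning too. McMahan, Wu, Chen, Zhu and Xie~\cite{viser} studied two-player games in which a \emph{victim} knows only its own payoffs and an \emph{exploiter} knows both. In their solution concept, \sol, the victim plays a maximin, or \emph{secure}, policy, and the exploiter maximizes its worst-case payoff over all secure policies. They take the payoffs as given, and leave open the setting where payoffs must be learned by repeated play.

In a matrix game the exploiter's task is easy, since any no-regret algorithm earns the \sol value against a secure victim. In a Markov game, no-regret learning is exponentially hard, and a secure victim remains a difficult opponent. It can remember that the exploiter conceded some payoff early in an episode, and spend that surplus on hurting the exploiter later. Can an exploiter that starts out ignorant of the game learn to earn its \sol value, and what must it observe to do so?

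\paragraph{Prior work.}
The Markov game algorithms of~\cite{viser}, and their extension in~\cite{inception}, assume a known game and a victim that is rational in every stage game. A victim that is only secure from the initial state has more freedom, because it can spend the opponent's gifts~\cite{gifts}.

For unknown Markov games, a learner can match its own maximin value against any opponent with $\sqrt K$ regret~\cite{wei,xie,tian}. Matching the best policy in hindsight requires exponentially many episodes~\cite{tian,lwj}. Between these benchmarks lies the empirical Nash value~\cite{enr}, which restricts the opponent, separately at each state, to the mixed actions it actually used. It too can be matched with $\sqrt K$-type regret, even when the opponent's actions are hidden~\cite{enr2}. These algorithms use only the learner's own rewards, so by Theorem~\ref{thm:blind} they cannot learn the \sol value in polynomially many episodes. Other positive results restrict how the opponent responds to the learner's policy~\cite{policyregret}. The closest work on history-dependent general-sum play is~\cite{gan}, which obtains $K^{2/3}$ regret for a principal that commits to a policy and coordinates an agent through recommendations. Our victim takes no recommendations and need not help with exploration.

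We borrow several tools. Mixing two roles by a hidden coin appears in restricted Nash responses~\cite{rnr}, and the belief recursion for such games goes back to Aumann and Maschler~\cite{am}. Our confidence bounds adapt the monotone bonus of~\cite{mvp} and the profile argument of~\cite{profiles}. The exponent $2/3$ for costly information is familiar from partial monitoring~\cite{pm}.

\paragraph{Our contributions.}
First, (i) we give a polynomial-time exploiter with regret $O(d^{1/3}(K/\epsilon)^{2/3}\log(dK))$ against every adaptive, history-dependent victim that is $\epsilon$-secure on average. Here $d$ counts state-action-action triples, total rewards lie in $[0,1]$, and the exploiter sees all actions and rewards. The bound has no further dependence on the horizon and no lower-order term. For exact \sol, $1/\epsilon$ is replaced by a bound on the dual multiplier in the exploiter's linear program (LP). The key idea is to \emph{play} the dual solution of this LP, in a few secretly chosen episodes, as an audit of the victim.

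Second, (ii) we answer the learning question of~\cite{viser} at the level of payoffs. Given such a bound on the multiplier, two independent learners both attain their \sol guarantees with sublinear regret, and the victim never sees the exploiter's rewards.

Third, (iii) we prove a lower bound matching (i) up to the logarithm, for $\epsilon\le1/4$ and $d$ at least a constant times $\log K$. In particular, $\sqrt K$ regret with polynomial dependence on the size of the game is impossible.

Fourth, (iv) we identify which observations matter. Hiding the victim's rewards makes learning exponentially slow. Hiding its actions leaves learning polynomial, however many actions it has.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Markov Games.}
The states form layers $S=S_1\cup\dots\cup S_H$ with $S_1=\{s_1\}$, and $\bot$ is a terminal state. At state $s$, the victim picks $a\in A(s)$ and the exploiter simultaneously picks $b\in B(s)$. Let $X$ be the set of triples $x=(s,a,b)$, let $d=|X|$, and let $m=\max_s|B(s)|$. A triple $x$ produces an outcome $o=(r_v,r_e,s')$ from a finitely supported law $P_x$, where $s'$ is in the next layer or is $\bot$. We write $P_xf$ and $\Var_x f$ for the mean and variance of $f(o)$.

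Rewards are nonnegative, and each player's rewards sum to at most $1$ along every possible path from any state. A game with per-step rewards in $[0,1]$ takes this form after we index states by time and divide rewards by $H$.

Both players observe states, actions and their own rewards. The exploiter also observes the victim's rewards. Policies may depend on the whole observed history and on private randomness. Let $V_v(\pi,\nu)$ and $V_e(\pi,\nu)$ be the expected total rewards under victim policy $\pi$ and exploiter policy $\nu$.

\paragraph{Security and \sol.}
For $\epsilon\ge0$, define
\[
p_v:=\max_\pi\min_\nu V_v(\pi,\nu),\qquad
\gap(\pi):=p_v-\min_\nu V_v(\pi,\nu),\qquad
p_e^\epsilon:=\max_\nu\min_{\pi:\,\gap(\pi)\le\epsilon}V_e(\pi,\nu).
\]
A policy $\pi$ is \emph{$\epsilon$-secure} if $\gap(\pi)\le\epsilon$. The numbers $p_v$ and $p_e^0$ are the \sol guarantees of the game, and $p_e^\epsilon$ is the approximately rational version from~\cite{viser}. By the minimax theorem, a single $\epsilon$-secure policy holds the exploiter to $p_e^\epsilon$. So security alone cannot promise the exploiter more.

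\paragraph{Repeated Play.}
The game is played for $K\ge2$ episodes. The exploiter knows $K$ and the state and action sets, but not the laws $P_x$. Before episode $k$, the victim chooses a policy $\pi_k$, which is never revealed. This choice may depend on the game, on the exploiter's algorithm and on all earlier episodes, but not on the exploiter's coins in episode $k$. Let $\mathcal F_k$ denote everything determined up to and including the choice of $\pi_k$. Let $R_v^k$ and $R_e^k$ be the total rewards in episode $k$. The exploiter's regret is
\[
\Reg_\epsilon:=Kp_e^\epsilon-\E\sum_{k=1}^K R_e^k .
\]
The victim is \emph{$\epsilon$-secure on average} if $\E\sum_k\gap(\pi_k)\le\epsilon K$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. All proofs are in the Appendix.

\section{Audits: Playing the Dual Solution}\label{sec:audit}

\paragraph{Exploiter's LP.}
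The exploiter's LP in~\cite{viser} has a dual variable for each of the victim's security constraints. There is one constraint per deterministic exploiter policy, so the normalized dual vector is itself an exploiter policy. We call it the \emph{audit} and denote it by $\omega$. For $\lambda\ge0$, let
\[
L(\lambda):=\max_{\nu,\omega}\min_\pi\big[V_e(\pi,\nu)-\lambda V_v(\pi,\omega)\big].
\]
An optimal pair $(\nu,\omega)$ certifies that a victim can hurt $\nu$ only by doing badly against $\omega$.

\begin{proposition}\label{prop:dual}
For every $\epsilon\ge0$, we have $p_e^\epsilon=\max_{\lambda\ge0}\{L(\lambda)+\lambda(p_v-\epsilon)\}$, and there is a smallest maximizer $\lambda_\epsilon$. If $\epsilon>0$, then $\lambda_\epsilon\le1/\epsilon$.
\end{proposition}

\paragraph{The Lifted Game.}
Imagine that a hidden coin tells the exploiter to audit with probability $t$ and to exploit otherwise. We add the victim's belief about this coin to the state. Fix an integer $M\ge1$ and the grid $T=\{0,1/M,\dots,1\}$. For $t\in[0,1]$, let $\Phi(s,t)$ be the set of distributions on $B(s)\times T$ whose second coordinate has mean $t$. For tables $Q$ and $W$ with $W(\bot,\cdot)=0$, put
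\begin{gather*}
\rho_t(o):=(1-t)r_e-tr_v,\qquad f_t^W(o):=\rho_t(o)+W(s',t),\\
\val(Q;s,t):=\max_{\varphi\in\Phi(s,t)}\ \min_{a\in A(s)}\ \sum_{b,t'}\varphi(b,t')\,Q((s,a,b),t').
\end{gather*}
Computing $\val$ is an LP. Backward induction defines
\[
Q^*(x,t):=P_xf_t^{W^*},\qquad W^*(s,t):=\val(Q^*;s,t)\qquad\text{for all }t\in[0,1].
\]

\begin{lemma}\label{lem:value}
We have $|Q^*|,|W^*|\le1$. For every $\lambda\ge0$,
\[
(1+\lambda)\,W^*\big(s_1,\tfrac{\lambda}{1+\lambda}\big)\ge L(\lambda)-2(1+\lambda)H^2/M .
\]
\end{lemma}

\paragraph{Splitting a Plan.}
A \emph{plan} $\varphi$ consists of an initial belief $t_1\in[0,1)$ and a choice $\varphi_{s,t}\in\Phi(s,t)$ at each pair $(s,t)$. To play it, the exploiter draws $(b_h,t_{h+1})\sim\varphi_{s_h,t_h}$ at step $h$, plays $b_h$, and keeps $t_{h+1}$ private. We split the plan into two policies that draw $(b,t')$ with probabilities
\begin{equation}\label{eq:split}
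\nu:\ \ \varphi_{s_h,t_h}(b,t')\,\frac{1-t'}{1-t_h},\qquad\qquad
\omega:\ \ \varphi_{s_h,t_h}(b,t')\,\frac{t'}{t_h}.
\end{equation}
If $t_1=0$, we set $\omega=\nu$. Write $\Pr^{\pi,\varphi}$ for the law of the trajectory, including the beliefs.

\begin{lemma}\label{lem:split}
For every victim policy $\pi$, we have $\Pr^{\pi,\varphi}=(1-t_1)\Pr^{\pi,\nu}+t_1\Pr^{\pi,\omega}$ and
\[
\E^{\pi,\varphi}\sum_h\rho_{t_{h+1}}(o_h)=(1-t_1)V_e(\pi,\nu)-t_1V_v(\pi,\omega).
\]
\end{lemma}

So playing $\omega$ with a small probability $q$, and $\nu$ otherwise, generates every trajectory of the lifted game at a rate at least $q$. This holds whatever the victim does, because it must use the same policy in both cases.

\section{Algorithms for Learning \sol in Markov Games}\label{sec:alg}

\paragraph{Optimistic Planning.}
Set
\[
M=H^2K,\qquad J=\lfloor\log_2K\rfloor+1,\qquad \iota=\lceil\ln(2dJ(M+1)K)\rceil,\qquad \mathcal E=\{2^{-i}:6\le i\le J+6\}.
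\]
Group the successive samples of each triple $x$ into batches of sizes $1,2,4,\dots$. Let $n_x$ be the size of the last completed batch. Let $\hat P_x$ and $\widehat{\Var}_x$ be the mean and variance under that batch's empirical distribution. Define
\[
U_x(f):=\min_{\eta\in\mathcal E}\Big\{\hat P_xf+\eta\,\widehat{\Var}_xf+\frac{4\iota}{\eta n_x}\Big\}.
\]
Working backward through the layers, compute
\begin{equation}\label{eq:plan}
\bar Q(x,t):=\min\big\{1,\ \lceil M\,U_x(f_t^{\bar W})\rceil/M\big\}\quad(t\in T),\qquad \bar W(s,t):=\val(\bar Q;s,t),
\end{equation}
with $\bar Q(x,\cdot)=1$ if $x$ is unvisited. The \emph{greedy plan} uses maximizers in $\val$. A subscript $k$ marks the tables computed before episode $k$.

\paragraph{Exploiter's Algorithm.}
The exploiter cannot in general learn $p_v$, since the victim may never use its best actions. It therefore tunes $\lambda$ online from the results of its audits. Let
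\[
\bar L_k(\lambda):=(1+\lambda)\,\bar W_k\big(s_1,\tfrac\lambda{1+\lambda}\big).
\]
The algorithm $\textsc{Exploiter}(\Lambda,q)$ takes an integer $\Lambda\ge1$ and a rational audit rate $q\in(0,1/2]$. It sets $\alpha=\Lambda/\lceil\sqrt{K/q}\,\rceil$ and $z_1=0$, and does the following in episode $k$.
\begin{enumerate}
\item Compute~\eqref{eq:plan} from all data so far.
\item Set $\lambda_k=\argmax_{\lambda\in[0,\Lambda]}\{\bar L_k(\lambda)-(\lambda-z_k)^2/(2\alpha)\}$.
\item Let $\varphi_k$ be the greedy plan with initial belief $\lambda_k/(1+\lambda_k)$. Split it into $\nu_k,\omega_k$ by~\eqref{eq:split}.
\item With probability $q$, play $\omega_k$ and set $\hat u_k=R_v^k/q$. Otherwise, play $\nu_k$ and set $\hat u_k=0$.
\item Let $z_{k+1}$ be $\min\{\Lambda,\lambda_k+\alpha\hat u_k\}$, rounded down to a multiple of $1/K$.
\end{enumerate}
The basic guarantee assumes nothing about the victim. The better the victim does in the audits, the more the exploiter is promised.

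\begin{theorem}\label{thm:master}
Against every victim and for every $\lambda\in[0,\Lambda]$, $\textsc{Exploiter}(\Lambda,q)$ satisfies
\[
\E\sum_kR_e^k\ \ge\ KL(\lambda)+\lambda\,\E\sum_kV_v(\pi_k,\omega_k)-qK-C\Lambda\sqrt{dK/q}\,\log(dK).
\]
Its running time is polynomial in $d$, $K$ and the bit lengths of $\Lambda$, $q$ and the rewards.
\end{theorem}

The last two terms are balanced by $q^*:=1/\big\lceil\max\{2,(K/(\Lambda^2d))^{1/3}\}\big\rceil$.

\begin{theorem}\label{thm:upper}
Let $\epsilon\ge0$ and $\Lambda\ge\lambda_\epsilon$. Against every victim that is $\epsilon$-secure on average, $\textsc{Exploiter}(\Lambda,q^*)$ has
\[
\Reg_\epsilon\le C\,d^{1/3}(\Lambda K)^{2/3}\log(dK).
\]
If $\epsilon>0$, the choice $\Lambda=\lceil1/\epsilon\rceil$ is valid in every game.
\end{theorem}

For $\epsilon=0$, the multiplier $\lambda_0$ is finite but depends on the game. If no bound on it is known, taking $\Lambda=\lceil\ln K\rceil$ gives $\tilde O(K^{2/3})$ regret in each fixed game once $K$ is large.

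\paragraph{Victim's Algorithm.}
Let \textsc{Victim} compute~\eqref{eq:plan} with the players' roles exchanged and with $t=0$ throughout, and then play greedily. This is a version of optimistic Nash value iteration~\cite{xie}, and it never uses $r_e$. Its policies need not become secure, because it cannot correct mistakes that nobody punishes. However, the audits give it the data it needs to pass those same audits, and Theorem~\ref{thm:master} asks for nothing more.

\begin{theorem}\label{thm:both}
Against every exploiter, \textsc{Victim} earns $\E\sum_kR_v^k\ge Kp_v-C\sqrt{dK}\log(dK)$. If it plays against $\textsc{Exploiter}(\Lambda,q^*)$, then for every $\epsilon\ge0$ with $\lambda_\epsilon\le\Lambda$,
\[
\E\sum_kR_e^k\ge Kp_e^\epsilon-C\,d^{1/3}(\Lambda K)^{2/3}\log(dK).
\]
In particular, if $\Lambda\ge\lambda_0$, both players learn their exact \sol guarantees.
\end{theorem}

\section{Lower Bounds for Learning \sol}\label{sec:lower}

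Audits are expensive, so one might hope to avoid them. The following game shows that they are needed.

\paragraph{The Password Game.}
Fix integers $\ell,\mu\ge1$ and reals $\Lambda\ge1$ and $0<\delta\le1/(4\Lambda)$. The hidden parameter is $\theta=(\theta_h)_{h\le\ell}$, where $\theta_h=(y_h,j_h)\in\{0,1\}\times[\mu]$. We call $y$ the \emph{key}.
\begin{itemize}
\item At level $h=1,\dots,\ell$, the exploiter enters a bit $z_h$, and no reward is paid. With probability $1/(2\ell-h+1)$ play moves to the side state $(h,z_h)$. Otherwise it moves to the next level, or to the \emph{gate} after level $\ell$. So each level is the exit with probability $1/(2\ell)$, and the gate is reached with probability $1/2$.
\item At a side state, the exploiter \emph{collects} or uses one of $\mu$ \emph{probes}, and the episode ends. Collecting pays $(r_v,r_e)=(1,1)$. A probe pays $r_e=0$ and a Bernoulli reward $r_v$ of mean $1/2$. The exception is probe $j_h$ at state $(h,y_h)$, whose mean is $1/2-\delta$.
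\item At the gate, the victim \emph{opens}, which pays $(1/\Lambda,1)$, or \emph{shuts}, which pays $(0,0)$. The episode ends.
\end{itemize}
The game has horizon $\ell+1$ and $2\ell(\mu+2)+2\le8\ell\mu$ triples.

Each wrong bit in the password $z$ raises the victim's worst-case payoff slightly. A secure victim can spend this surplus on shutting the gate. The exploiter can find the key by probing, but each probe forfeits a unit of reward.

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge1$, $0\le\epsilon\le1/(4\Lambda)$ and $d\ge8\lceil100+16\ln K\rceil$. For every exploiter algorithm, there are a game and a fixed $\epsilon$-secure victim policy such that
\[
\Reg_\epsilon\ge c\min\{K,\ d^{1/3}(\Lambda K)^{2/3}\}.
\]
The game has at most $d$ triples, horizon $O(\log K)$ and $\lambda_\epsilon\le\Lambda$. The bound holds even if the exploiter knows the transitions and its own rewards.
\end{theorem}

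Taking $\Lambda=1/(4\epsilon)$ and comparing with Theorem~\ref{thm:upper} gives our main result.

\begin{corollary}\label{cor:minimax}
Let $0<\epsilon\le1/4$ and $d\ge8\lceil100+16\ln K\rceil$. Over games with at most $d$ triples and victims that are $\epsilon$-secure on average, the minimax value of $\Reg_\epsilon$ lies between
\[
c\min\{K,\ d^{1/3}(K/\epsilon)^{2/3}\}\qquad\text{and}\qquad C\min\{K,\ d^{1/3}(K/\epsilon)^{2/3}\}\log(dK).
\]
\end{corollary}

The password game also shows why we do not use the Markov-perfect variant of \sol. A Markov-perfect victim always opens the gate, so every password is optimal against it. Most passwords fail to earn $p_e^0$ against a secure victim with memory.

\section{What the Exploiter Must Observe}\label{sec:observe}

\paragraph{Hidden Rewards.}
In a repeated matrix game, the exploiter can learn $p_e^0$ from its own rewards alone. In a Markov game, its view of the victim's rewards is worth an exponential factor.

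\begin{theorem}\label{thm:blind}
Let $H\ge2$ and $K\le e^{(H-1)/8}/4$. For every exploiter that does not observe $r_v$, there are a game with horizon $H$, $d\le6H$ and $\lambda_0\le1$, and a fixed $0$-secure victim policy, such that $\Reg_0\ge K/128$.
\end{theorem}

In the same games, Theorem~\ref{thm:upper} gives regret $O(H^{1/3}K^{2/3}\log(HK))$ when $r_v$ is observed.

\paragraph{Hidden Actions.}
The lifted game can also be learned without a model, in the style of epoch-based V-learning~\cite{tian,enr}. This removes all dependence on the victim's action sets, at the cost of a worse rate.

\begin{theorem}\label{thm:hidden}
There is a polynomial $\mathrm{poly}$ such that the following holds for every $\delta\in(0,1)$ and integer $\Lambda\ge1$. If $K\ge\mathrm{poly}(|S|,m,H,\Lambda,1/\delta)$, then some exploiter that observes both rewards, but not the victim's actions, has $\Reg_\epsilon\le\delta K$ whenever $\lambda_\epsilon\le\Lambda$ and the victim is $\epsilon$-secure on average.
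\end{theorem}

\section{Conclusions}

We showed that the \sol value of an unknown tabular Markov game can be learned efficiently against history-dependent secure victims, and we determined the minimax regret up to a logarithm. The dual solution of the exploiter's LP tells it how to explore. The information asymmetry that defines \sol, access to the victim's rewards, is also what makes polynomial learning possible.

\paragraph{Future Work.}
Three questions remain. First, we do not know the optimal rate when the victim's actions are hidden. Second, our lower bound is tight in $d$, but its victim has only two actions, so a better dependence on the number of victim actions is not ruled out. Third, Theorem~\ref{thm:both} concerns payoffs, and we do not show that the policies themselves converge.

\appendix
\section{Proofs}

Sums over $h$ run over the steps before termination, and the subscript ``end'' refers to the moment of termination. Let $\bar r_v(s),\bar r_e(s)\le1$ be the largest total rewards along a path from $s$.

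\subsection{Proofs for Section~\ref{sec:audit}}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
There are finitely many deterministic policies. Let $\mathbf A,\mathbf B$ be the payoff matrices that they index, and identify policies with mixed strategies. For fixed $\nu$, LP duality gives
\[
\min\{\pi^\top\mathbf B\nu:\ \mathbf A^\top\pi\ge(p_v-\epsilon)\mathbf 1\}
=\max_{w\ge0}\Big\{(p_v-\epsilon)\mathbf 1^\top w+\min_i(\mathbf B\nu-\mathbf Aw)_i\Big\}.
\]
Maximizing over $\nu$ yields the LP of~\cite[Proposition 3]{viser}, with threshold $p_v-\epsilon$. It is feasible and bounded. Writing $w=\lambda\omega$ with $\lambda=\mathbf 1^\top w$ gives the formula. The optimal values of $\lambda$ form a linear image of a nonempty polyhedron, so there is a smallest one.

Testing against a $0$-secure $\pi$ shows $L(\lambda)\le1-\lambda p_v$. Hence $0\le p_e^\epsilon\le1-\lambda_\epsilon\epsilon$.
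\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Since $-r_v\le\rho_t\le r_e$, backward induction shows that $Q^*((s,a,b),t)$ and $W^*(s,t)$ lie in $[-\bar r_v(s),\bar r_e(s)]$.

Next, $Q^*$ and $W^*$ are $2H$-Lipschitz in $t$. Indeed, $\rho_t$ is $2$-Lipschitz, so it suffices to show that $\val$ does not increase the Lipschitz constant. Let $t<\tilde t$. Given $\varphi\in\Phi(s,t)$, reset its second coordinate to $1$ with probability $(\tilde t-t)/(1-t)$. The result is in $\Phi(s,\tilde t)$, and the expected displacement is $\tilde t-t$. For the other direction, reset to $0$ with probability $(\tilde t-t)/\tilde t$.

Now fix $\nu,\omega$ and $t=\lambda/(1+\lambda)$. Suppose the exploiter secretly plays $\omega$ with probability $t$ and $\nu$ otherwise. Let the stage payoff be $-r_v$ in the first case and $r_e$ in the second. We build a victim policy that depends only on past states and actions.

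Given these, let $\tau_h$ be the posterior probability of $\omega$, let $\beta_b$ be the probability that $b_h=b$, and let $\tau^b$ be the posterior given also $b_h=b$. Then $\sum_b\beta_b\tau^b=\tau_h$. Rounding each $\tau^b$ at random to a neighboring grid point, without bias, gives an element of $\Phi(s_h,\tau_h)$. So some action $a$ satisfies
\[
\sum_b\beta_b\,Q^*((s_h,a,b),\tau^b)\le W^*(s_h,\tau_h)+2H/M,
\]
and the victim plays it.

Given the history and the current actions, the outcome is independent of the coin. Therefore $\tau_{h+1}=\tau^{b_h}$, and the left side is the conditional expectation of the stage payoff plus $W^*(s_{h+1},\tau_{h+1})$. Summing over $h$ gives
\[
(1-t)V_e(\pi,\nu)-tV_v(\pi,\omega)\le W^*(s_1,t)+2H^2/M.
\]
Multiply by $1+\lambda$ and maximize over $\nu,\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
If $t_1=0$, all beliefs are $0$ and the claim is immediate. Otherwise, note that the rules~\eqref{eq:split} are probability distributions by the mean constraint. Also, $\nu$ never reaches belief $1$, and $\omega$ never reaches belief $0$.

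Under $\Pr^{\pi,\varphi}$ the beliefs form a martingale, absorbed at $0$ and $1$. The ratios in~\eqref{eq:split} telescope. So $\Pr^{\pi,\nu}$ and $\Pr^{\pi,\omega}$ have densities $(1-t_{\rm end})/(1-t_1)$ and $t_{\rm end}/t_1$ with respect to $\Pr^{\pi,\varphi}$. This proves the first claim, and gives
\[
(1-t_1)V_e(\pi,\nu)-t_1V_v(\pi,\omega)=\E^{\pi,\varphi}\sum_h\rho_{t_{\rm end}}(o_h).
\]
The conditional mean of $t_{\rm end}$, given everything through $o_h$, is $t_{h+1}$. Since $\rho_t$ is affine in $t$, the second claim follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:alg}}

We draw in advance an i.i.d.\ sequence from each $P_x$, and let the $i$-th visit to $x$ reveal its $i$-th element. Batch $j$ has size $2^j$, and only batches $0,\dots,J-1$ can be completed. Since $H\le d$, both $J$ and $\iota$ are $O(\log(dK))$.

\begin{lemma}[Optimism]\label{lem:opt}
We always have $|\bar Q|,|\bar W|\le1$. With probability at least $1-1/K$, we have $\bar W_k(s,t)\ge W^*(s,t)$ for all $k$, $s$ and $t\in[0,1]$.
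\end{lemma}

\begin{proof}
Since $U_x(f)\ge\hat P_xf$, backward induction gives $\bar Q((s,a,b),t)\ge-\bar r_v(s)$. This proves the first claim. In particular, $f_t^{\bar W}$ and $f_t^{W^*}$ take values in $[-2,2]$.

On such functions $U_x$ is monotone. Indeed, the derivative of $\hat P_xf+\eta\widehat{\Var}_xf$ in $f(o)$ is $\hat P_x(o)\,(1+2\eta(f(o)-\hat P_xf))$, which is nonnegative.

We use the empirical Bernstein inequality~\cite[Theorem 4]{mp}. For $n\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $v$, with probability at least $1-2e^{-\iota}$ the mean exceeds the sample mean by at most $\sqrt{2v\iota/n}+7\iota/(3(n-1))$. For a batch of size $n\ge2$ and $f=f_t^{W^*}$, this yields
\[
P_xf-\hat P_xf\le2\sqrt{\iota\,\widehat{\Var}_xf/n}+\frac{56\iota}{3n}\le\eta\,\widehat{\Var}_xf+\frac{4\iota}{\eta n}\qquad\text{for all }\eta\in\mathcal E.
\]
For $n=1$ the outer inequality is trivial. By a union bound, it holds for all triples, batches and $t\in T$ with probability at least $1-1/K$.

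On this event, if $\bar W\ge W^*$ on the next layer, then $U_x(f_t^{\bar W})\ge U_x(f_t^{W^*})\ge Q^*(x,t)$. Since $Q^*\le1$, we get $\bar Q\ge Q^*$ on the current layer. Finally, $\val$ is monotone, which completes the induction.
\end{proof}

We now measure how much the planner overestimates. For a visited triple $x$, write $g_t=f_t^{\bar W}-P_xf_t^{\bar W}$ and define
\begin{equation}\label{eq:xi}
\xi(x):=\max_{t\in T,\,\eta\in\mathcal E}\Big[\eta n_x\Big(\hat P_x(g_t+\eta g_t^2)-4\eta P_xg_t^2\Big)\Big]_+,\qquad
\kappa(x):=\frac{4\iota+\xi(x)}{n_x}.
\end{equation}
Set $\kappa(x)=1$ if $x$ is unvisited. Since $\widehat{\Var}_xf_t^{\bar W}\le\hat P_xg_t^2$, for all $x$, $t\in T$ and $\eta\in\mathcal E$ we have
\begin{equation}\label{eq:onestep}
\bar Q(x,t)-P_xf_t^{\bar W}\le4\eta\Var_xf_t^{\bar W}+\kappa(x)/\eta+1/M.
\end{equation}
For unvisited $x$, this holds because the left side is at most $3$. For a plan $\varphi$ and an opponent policy $\pi$, let
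\[
\err(\pi,\varphi):=\bar W(s_1,t_1)-\E^{\pi,\varphi}\sum_h\rho_{t_{h+1}}(o_h).
\]

\begin{lemma}[One episode]\label{lem:episode}
If $\varphi$ is greedy, then for every $\pi$ and every $\eta\in\mathcal E$,
\[
\err(\pi,\varphi)\le128\eta+\frac2\eta\,\E^{\pi,\varphi}\sum_h\kappa(x_h)+\frac2K.
\]
\end{lemma}

\begin{proof}
Let $Y_h=2+\sum_{i<h}\rho_{t_{i+1}}(o_i)+\bar W(s_h,t_h)$, which lies in $[0,4]$. Its increment is
\[
D_h=f_{t_{h+1}}^{\bar W}(o_h)-\bar W(s_h,t_h).
\]
Let $e_h\ge0$ be the right side of~\eqref{eq:onestep} at $(x_h,t_{h+1})$, and let $\bar e=\E\sum_he_h$.

Given the past, $a_h$ is independent of $(b_h,t_{h+1})$. By greediness, $\E[\bar Q(x_h,t_{h+1})\mid\text{past}]\ge\bar W(s_h,t_h)$. Hence $\E[D_h\mid\text{past}]\ge-\E[e_h\mid\text{past}]$, and summing gives
\[
\err(\pi,\varphi)=Y_1-\E Y_{\rm end}\le\bar e.
\]
The same inequality controls the variances:
\[
\E\sum_h\Var_{x_h}f_{t_{h+1}}^{\bar W}\le\E\sum_hD_h^2=\E Y_{\rm end}^2-Y_1^2-2\,\E\sum_hY_hD_h\le16+8\bar e.
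\]
Therefore $\bar e\le4\eta(16+8\bar e)+\eta^{-1}\E\sum_h\kappa(x_h)+H/M$. Rearranging, with $32\eta\le1/2$ and $H/M\le1/K$, proves the lemma.
\end{proof}

The table $\bar W$ depends on the data, and need not approach $W^*$ when the opponent is arbitrary. We control $\xi$ with the profile argument of~\cite{profiles}. Let $x_h^k$ be the triples actually visited in episode $k$.

\begin{lemma}[Total uncertainty]\label{lem:profile}
However the players behave, $\E\sum_{k,h}\kappa_k(x_h^k)\le D$, where $D:=Cd\log^2(dK)$.
\end{lemma}

\begin{proof}
A \emph{profile} $I:X\to\{-1,\dots,J-1\}$ records the last completed batch of each triple. Let $\bar W^I$ be the table computed from those batches. A \emph{chain} goes from the all-$(-1)$ profile to the all-$(J-1)$ profile, raising one coordinate by one at each step. There are at most $d^{dJ}$ chains, each with $dJ+1$ profiles. The profiles in any run are nondecreasing, so they lie on a common chain.

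Fix a chain $\Gamma$. Let $\xi^\Gamma_{x,j}$ be the maximum over $I\in\Gamma$ of the quantity $\xi(x)$ in~\eqref{eq:xi}, computed with the table $\bar W^I$ and with batch $j$ of $x$.

Condition on all samples from layers deeper than that of $x$. This fixes every function $g=g_t$ that appears, and these satisfy $P_xg=0$ and $|g|\le4$. Using $e^u\le1+u+u^2$ for $u\le1$, and $\eta\le1/64$, we get
\[
P_xe^{\eta(g+\eta g^2)}\le1+\eta^2P_xg^2+(17/16)^2\eta^2P_xg^2\le e^{4\eta^2P_xg^2}.
\]
So the exponential of each bracketed term in~\eqref{eq:xi}, before taking the positive part, has conditional mean at most $1$. Hence $e^{\xi^\Gamma_{x,j}}$ has conditional mean at most
\[
Z:=1+(dJ+1)(M+1)(J+1).
\]
Within a layer, the variables $\xi^\Gamma_{x,j}$ use disjoint batches, so they are conditionally independent. Integrating out the layers from first to last gives $\E\exp(\sum_{x,j}\xi^\Gamma_{x,j})\le Z^{dJ}$. By Jensen's inequality,
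\[
\E\max_\Gamma\sum_{x,j}\xi^\Gamma_{x,j}\le dJ\ln(dZ).
\]

A triple is visited at most once per episode. It is visited at most once while it has no data, and at most $2^{j+1}$ times while batch $j$ is its last completed batch. Thus
\[
\sum_{k,h}\kappa_k(x_h^k)\le d+2\max_\Gamma\sum_{x,j}\big(4\iota+\xi^\Gamma_{x,j}\big).
\]
Taking expectations finishes the proof.
\end{proof}

\begin{lemma}[Total error]\label{lem:sum}
Let $q\in(0,1]$. For each $k$, let an opponent policy $\pi_k$ and a greedy plan $\varphi_k$ be $\mathcal F_k$-measurable, and put $\err_k=\err(\pi_k,\varphi_k)$. Suppose that, given $\mathcal F_k$, the law of the triples visited in episode $k$ is at least $q$ times their law under $\Pr^{\pi_k,\varphi_k}$. Then
\[
\E\sum_k[\err_k]_+\le C\sqrt{dK/q}\,\log(dK).
\]
\end{lemma}

\begin{proof}
The function $\kappa_k$ is nonnegative and $\mathcal F_k$-measurable. So Lemmas~\ref{lem:episode} and~\ref{lem:profile} bound the sum by $128\eta K+2D/(\eta q)+2$ for every $\eta\in\mathcal E$. If $\sqrt{D/(qK)}\le1/64$, choose $\eta\in\mathcal E$ within a factor $2$ of this number. Otherwise, $\err_k\le2$ gives the bound $2K\le128\sqrt{DK/q}$.
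\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Substituting $\psi=(1+\lambda)\varphi_{s_1,t_1}$ shows that
\begin{equation}\label{eq:root}
\bar L_k(\lambda)=\max\Big\{\min_a\sum_{b,t'}\psi(b,t')\,\bar Q_k((s_1,a,b),t'):\ \psi\ge0,\ \sum_{b,t'}\psi(b,t')(1-t')=1,\ \sum_{b,t'}\psi(b,t')\,t'=\lambda\Big\}.
\end{equation}
So $\bar L_k$ is concave, and the objective in step 2 is $1/\alpha$-strongly concave. Fix $\lambda\in[0,\Lambda]$ and let $\tilde z_k=\lambda_k+\alpha\hat u_k$. Then
\begin{align*}
\bar L_k(\lambda)-\bar L_k(\lambda_k)&\le\frac{(\lambda-z_k)^2-(\lambda-\lambda_k)^2}{2\alpha},\\
\hat u_k(\lambda-\lambda_k)&=\frac{(\lambda-\lambda_k)^2-(\lambda-\tilde z_k)^2}{2\alpha}+\frac{\alpha\hat u_k^2}2.
\end{align*}
Step 5 ensures $(\lambda-z_{k+1})^2\le(\lambda-\tilde z_k)^2+2\Lambda/K$. Let $u_k=V_v(\pi_k,\omega_k)$, so that $\E[\hat u_k\mid\mathcal F_k]=u_k$ and $\E\hat u_k^2\le1/q$. Adding the two displays and telescoping gives
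\[
\E\sum_k\big[\bar L_k(\lambda)+\lambda u_k-\bar L_k(\lambda_k)-\lambda_ku_k\big]\le\frac{\Lambda^2+2\Lambda}{2\alpha}+\frac{\alpha K}{2q}\le C\Lambda\sqrt{K/q}.
\]
By Lemma~\ref{lem:split}, $V_e(\pi_k,\nu_k)=\bar L_k(\lambda_k)+\lambda_ku_k-(1+\lambda_k)\err_k$. Therefore
\begin{equation}\label{eq:core}
\E\sum_kV_e(\pi_k,\nu_k)\ge\E\sum_k\big[\bar L_k(\lambda)+\lambda u_k\big]-C\Lambda\sqrt{K/q}-\E\sum_k(1+\lambda_k)\err_k.
\end{equation}

It remains to bound three quantities.
\begin{itemize}
\item Lemmas~\ref{lem:value} and~\ref{lem:opt} give $\E\bar L_k(\lambda)\ge L(\lambda)-C\Lambda/K$. On the failure event we use $\bar L_k(\lambda)\ge-(1+\lambda)$ and $L(\lambda)\le1$.
\item Given $\mathcal F_k$, episode $k$ has law $(1-q)\Pr^{\pi_k,\nu_k}+q\Pr^{\pi_k,\omega_k}$. This is at least $q\Pr^{\pi_k,\varphi_k}$, by Lemma~\ref{lem:split} and $q\le1/2$. So Lemma~\ref{lem:sum} bounds the last sum in~\eqref{eq:core} by $C\Lambda\sqrt{dK/q}\log(dK)$.
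\item We have $\E[R_e^k\mid\mathcal F_k]\ge V_e(\pi_k,\nu_k)-q$.
\end{itemize}
Together these prove the inequality.

Each episode solves $O(|S|M)$ LPs with $O(mM)$ variables. By~\eqref{eq:root}, step 2 is a convex quadratic program, which is solvable in polynomial time~\cite{qp}. Rounding $\bar Q$ and $z_k$ keeps bit lengths from growing across layers or episodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $V_v(\pi_k,\omega_k)\ge p_v-\gap(\pi_k)$. Theorem~\ref{thm:master} with $\lambda=\lambda_\epsilon$, together with Proposition~\ref{prop:dual}, gives
\[
\Reg_\epsilon\le qK+C\Lambda\sqrt{dK/q}\log(dK).
\]
If $K>8\Lambda^2d$, then $q^*$ is within a factor $2$ of $(\Lambda^2d/K)^{1/3}$, and the claim follows. Otherwise, $\Reg_\epsilon\le K\le2d^{1/3}(\Lambda K)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Exchange the roles and fix $t=0$. The recursion for $W^*$ is then the usual backward induction for the victim's maximin value, so $W^*(s_1,0)=p_v$. Lemmas~\ref{lem:opt}--\ref{lem:sum} apply unchanged, since they place no restriction on what the opponent knows about the past.

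Let $\omega_k$ be $\mathcal F_k$-measurable exploiter policies, each played with conditional probability at least $q$. On the event of Lemma~\ref{lem:opt}, $p_v-V_v(\pi_k,\omega_k)$ is at most the victim's planning error against $\omega_k$. Off this event it is at most $1$. Lemma~\ref{lem:sum} gives
\[
\E\sum_k\big[p_v-V_v(\pi_k,\omega_k)\big]\le C\sqrt{dK/q}\log(dK).
\]
For the first claim, take $q=1$ and let $\omega_k$ be the exploiter's actual randomized policy. For the second, let $\omega_k$ be the audit and substitute into Theorem~\ref{thm:master} with $\lambda=\lambda_\epsilon$. Since $p_v\ge p_v-\epsilon$, the proof concludes as for Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first analyze the password game for general $\ell,\mu,\delta$.

\emph{Secure policies.} A victim policy is given by the probability $\sigma(z)$ of shutting the gate after password $z$. Let $\dist$ denote Hamming distance. Against password $z$ and the worst probes, the victim earns
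\[
\frac14-\frac\delta2+\frac{\delta\dist(z,y)}{2\ell}+\frac{1-\sigma(z)}{2\Lambda}.
\]
Hence $p_v=1/4-\delta/2+1/(2\Lambda)$. The policy is $\epsilon$-secure exactly when $\sigma(z)\le\sigma_0+\Lambda\delta\dist(z,y)/\ell$ for all $z$, where $\sigma_0:=2\epsilon\Lambda\le1/2$.

Entering $y$ and collecting guarantees $1-\sigma_0/2$ against such policies. The constant policy $\sigma\equiv\sigma_0$ allows no more. So $p_e^\epsilon=1-\epsilon\Lambda$.

Let $\nu$ enter $y$ and collect, and let $\omega$ enter $y$ and use the probes $j_h$. Then $V_e(\pi,\nu)-\Lambda V_v(\pi,\omega)=1-\Lambda p_v$ for every $\pi$. So $\Lambda$ is a maximizer in Proposition~\ref{prop:dual}, and $\lambda_\epsilon\le\Lambda$.

\emph{The victim.} Call $z$ \emph{near} if $\dist(z,y)<\ell/4$, and \emph{far} otherwise. Let $\Delta=\Lambda\delta/4\le1/16$. Our victim shuts with probability $\sigma_0$ after a near password and $\sigma_0+\Delta$ after a far one. It is $\epsilon$-secure, and
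\begin{equation}\label{eq:reg}
\Reg_\epsilon=\E[\text{number of probes}]+\Delta\,\E[\text{number of gate visits with a far password}].
\end{equation}

\emph{A null experiment.} Draw $\theta$ uniformly. By averaging, we may assume the exploiter is deterministic. In the \emph{null} experiment, the victim always shuts with probability $\sigma_0+\Delta$. Couple the two experiments so that they agree until a near password reaches the gate. Set
\[
n_0=\mu/(512\delta)^2,\qquad N_0=\ell n_0/256.
\]
Let $\mathcal T$ be the null transcript, stopped after $K$ episodes or just before the number of probes would exceed $N_0$. Let $F$ be the event that a near password reaches the gate within $\mathcal T$.

Suppose that $\Pr(F)\le1/4$. The number of gate visits is $\mathrm{Binomial}(K,1/2)$, so it is at least $K/2$ with probability at least $1/2$. Thus, with probability at least $1/4$, the real run has more than $N_0$ probes or at least $K/2$ far visits. By~\eqref{eq:reg}, the regret averaged over $\theta$ is at least
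\begin{equation}\label{eq:min}
\tfrac14\min\{N_0,\Delta K/2\}\ge c\min\{\ell\mu/\delta^2,\ \Lambda\delta K\}.
\end{equation}

\emph{The transcript reveals little.} We show that the mutual information, in nats, satisfies $I(y;\mathcal T)\le\ell/128$. Since the $\theta_h$ are independent,
\[
I(y;\mathcal T)\le\sum_hI(y_h;\mathcal T\mid\theta_{-h}).
\]
Let $N_h$ count the probes at level $h$ in $\mathcal T$. Let $\mathcal T_h$ be $\mathcal T$ cut just before this count would exceed $n_0$. The event $N_h>n_0$ is determined by $\mathcal T_h$, and $\mathcal T=\mathcal T_h$ outside it. So
\[
I(y_h;\mathcal T\mid\theta_{-h})\le I(y_h;\mathcal T_h\mid\theta_{-h})+\Pr(N_h>n_0).
\]
Also $\sum_h\Pr(N_h>n_0)\le N_0/n_0=\ell/256$.

Fix $\theta_{-h}$. Let $\mathsf P_i$ be the law of $\mathcal T_h$ when $\theta_h=i$, and let $\mathsf P$ be its law when all probes at level $h$ have mean $1/2$. The divergence from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(1/2-\delta)$ is at most $4\delta^2$. By the chain rule, $\sum_i\mathrm{KL}(\mathsf P\,\|\,\mathsf P_i)\le4\delta^2n_0$.

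By Pinsker's and Jensen's inequalities, the average of $\TV(\mathsf P,\mathsf P_i)$ over the $2\mu$ values of $i$ is at most $\delta\sqrt{n_0/\mu}=1/512$. So the laws of $\mathcal T_h$ given $y_h=0$ and given $y_h=1$ are within total variation $1/256$. The information about a uniform bit is at most $\ln2$ times this distance. Summing over $h$ gives $I(y;\mathcal T)\le\ell/256+\ell/256$.

\emph{Conclusion.} Take $\ell=\lceil100+16\ln K\rceil$. If $y$ were independent of $\mathcal T$, Hoeffding's inequality would bound the probability of $F$ by $Ke^{-\ell/8}\le e^{-\ell/16}$. Applying data processing to the indicator of $F$ therefore gives
\[
\Pr(F)\,\frac{\ell}{16}\le I(y;\mathcal T)+\ln2\le\frac{\ell}{64}.
\]
So $\Pr(F)\le1/4$, and~\eqref{eq:min} holds.

Finally, take $\mu=\lfloor d/(8\ell)\rfloor$, so that the game has at most $d$ triples and $\ell\mu\ge d/16$. Take
\[
\delta=\min\{1/(4\Lambda),\ (\ell\mu/(\Lambda K))^{1/3}\}.
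\]
Then $\ell\mu/\delta^2\ge\Lambda\delta K=\min\{K/4,\ (\ell\mu)^{1/3}(\Lambda K)^{2/3}\}$, so some $\theta$ has the claimed regret. The transitions and the exploiter's rewards do not depend on $\theta$, so knowing them does not help.
\end{proof}

\subsection{Proofs for Section~\ref{sec:observe}}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Use the password game and victim above, with $\ell=H-1$, $\mu=\Lambda=1$, $\delta=1/4$ and $\epsilon=0$. Then $d=6\ell+2$ and $\Delta=1/16$.

Without $r_v$, the exploiter's observations in the entire null experiment are independent of $\theta$. So a near password reaches the gate with probability at most $Ke^{-\ell/8}\le1/4$. By the same coupling, the real run has at least $K/2$ far visits with probability at least $1/4$. Now~\eqref{eq:reg} gives average regret at least $K/128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Prepend a dummy initial state with one action per player and no reward. Call it $s_1$, call its successor $s_2$, and count it in $H$. Let $q$ be a small constant multiple of $\delta$, and let $\zeta$ be a small constant multiple of $\delta/(\Lambda H)$. Use the grid with $M=\lceil H/\zeta\rceil$. Each polytope $\Phi(s,t)$ has at most $V:=(m(M+1))^2$ vertices, because a vertex is determined by a support of size at most two.

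\emph{Algorithm.} Each pair $(s,t)$ with $s\ne s_1$ and $t\in T$ keeps a number $\bar W(s,t)$, initially $1$. It also keeps a copy of the bandit algorithm Exp3.P whose arms are the vertices of $\Phi(s,t)$. The plan at $(s,t)$ is this copy's current mixture. At the root we use $\val$ and its maximizer, with $\bar Q(\cdot,t'):=\bar W(s_2,t')$.

Steps 2, 3 and 5 of \textsc{Exploiter} are unchanged. In episode $k$, we audit with probability $q$ as before. With probability $q_k:=q(1+\lambda_k)/(1+\Lambda)$, we \emph{train} by playing the plan $\varphi_k$ itself. Otherwise we play $\nu_k$.

Only training episodes update the tables and the bandits. A visit to $(s,t)$ draws a vertex, draws $(b,t')$ from that vertex, and receives the gain $f_{t'}^{\bar W_k}(o)\in[-2,2]$. The training visits to each pair are grouped into blocks of length
\[
n=\lceil CV\ln(V|S|K)/\zeta^2\rceil,
\]
and the bandit restarts with each block. If a completed block has average gain at most $\bar W(s,t)-2\zeta$, we lower $\bar W(s,t)$ by $\zeta$, but not below $-1$. None of this uses the victim's actions.

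\emph{Optimism.} For $n$ rounds with $V$ arms and adaptively chosen bounded gains, Exp3.P has regret $O(\sqrt{Vn\ln(Vn/\beta)})$ against the best arm with probability at least $1-\beta$~\cite{exp3}. For the analysis, at each visit draw the victim's action, and then draw a counterfactual $(b,t',o)$ for every vertex.

An optimal element of $\Phi(s,t)$ for $Q^*$ is a fixed mixture of vertices. Under this mixture, $f_{t'}^{W^*}(o)$ has conditional mean at least $W^*(s,t)$, whatever the victim plays. Apply the Exp3.P bound and Azuma's inequality to each of the at most $|S|(M+1)K$ possible blocks. With probability at least $1-1/K$, every completed block during which $\bar W\ge W^*$ has average gain at least $W^*(s,t)-\zeta$.

On this event, induction over time shows that $\bar W\ge W^*$ always holds and that every decrease is by the full amount $\zeta$. Lemma~\ref{lem:value} then gives
\[
\E\bar L_k(\lambda)\ge L(\lambda)-C\Lambda(H\zeta+1/K)\qquad\text{for }\lambda\in[0,\Lambda].
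\]

\emph{Error.} Call $\bar W_k(s,t)$ minus the gain the \emph{shortfall} of a visit. By telescoping, $\err_k$ is the conditional expectation of the total shortfall in episode $k$, given that it is a training episode.

A completed block that triggers no decrease has total shortfall at most $2\zeta n$. On the event above, each pair has at most $2/\zeta+1$ other blocks, each with total shortfall at most $3n$. Off this event, the total over all visits is at most $3HK$. The expected number of training visits is at most $qHK$. Hence
\[
\E\sum_kq_k\err_k\le2\zeta qHK+3n|S|(M+1)(2/\zeta+1)+3H.
\]
Multiplying by $(1+\Lambda)/q$ bounds the last sum in~\eqref{eq:core}. That inequality still holds, since its proof used only~\eqref{eq:root}, Lemma~\ref{lem:split} and the audit rate $q$.

The policy $\nu_k$ is played with probability at least $1-2q$. Taking $\lambda=\lambda_\epsilon$ and using average security, we obtain
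\[
\Reg_\epsilon\le C\Big(qK+\Lambda H\zeta K+\Lambda\sqrt{K/q}+\frac{\Lambda n|S|M}{\zeta q}\Big).
\]
The first two terms contribute at most $\delta K/2$, by the choice of $q$ and $\zeta$. The last two contribute at most $\delta K/2$ once $K$ exceeds a fixed polynomial in $|S|,m,H,\Lambda$ and $1/\delta$.
\end{proof}

\end{document}
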